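# Correlated Cluster-Based Randomized Experiments: An Approximation Scheme and the Optimal Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A designer must assign each of $n$ clusters to treatment with probability $q$. She may correlate the assignments, and she wants to minimize the worst-case variance of the Horvitz–Thompson estimator when the outcome of cluster $i$ lies in $[0,w_i]$. Candogan, Chen and Niazadeh introduced this problem and proposed independent block randomization (IBR). Their approximation guarantee is $7/3$ at $q=1/2$ and deteriorates to the trivial value $4$ for small $q$. They also bound the relative loss by $O\big(\sqrt{w_1^2/\sum_i w_i^2}\big)$, where $w_1$ is the largest size.

We improve both guarantees. For every $\varepsilon>0$, we compute a $(1+\varepsilon)$-optimal experiment in time $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ times a fixed polynomial, uniformly in $q$. We also give an explicit rerandomization rule whose relative loss is at most $3w_1^2/\big(q(1-q)\sum_i w_i^2\big)$. Against the semidefinite benchmark of the earlier work, this rate is optimal up to an absolute constant. For $q=1/2$ and non-lattice sizes, we determine the minimax variance up to a vanishing additive error. IBR cannot achieve either improvement: its ratio is at least $25/16$, and its square-root rate is tight.

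*Subject classifications:* Experimental design, robust optimization, cluster-based randomization, approximation schemes, rerandomization.

## 1 Introduction

Online platforms often randomize whole cities or communities, because users within such a cluster influence one another. The resulting experiment has few units, and their sizes may differ by orders of magnitude. Its precision then depends heavily on how the assignments are correlated.

Candogan, Chen and Niazadeh (2024), henceforth CCN, cast the choice of correlation as a game. The designer picks a joint distribution of assignments with marginals $q$. An adversary then picks bounded nonnegative outcomes to maximize the variance of the estimator. Both players have exponentially many pure strategies.

The IBR experiments of CCN place clusters of similar size in a block, treat a fraction $q$ of each block, and keep the blocks independent. The main result of CCN has two parts (their Theorems 4.5 and 4.8). First, the best IBR experiment is within a factor $7/3$ of optimal for $q=1/2$, $2$ for $q=1/3$, and $65/18$ for $q=1/10$. For small $q$ the bound is no better than the factor $4$ of independent assignment, a regime that their Remark 4.3 leaves open. Second, for fixed $q$ the relative loss is $O(w_1/\sqrt W)$, where $W=\sum_i w_i^2$.

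### 1.1 Our Contributions

Independence across blocks prevents one block from offsetting the imbalance of another. This leads to the question we study:

> *How close to the minimax variance can an efficiently computable experiment come, once clusters of different sizes may compensate for each other?*

We show that it can come arbitrarily close, on every instance.

1. In Section 4.1, we give an efficient polynomial-time approximation scheme (Theorem 4.5). It replaces each of the ratios above by $1+\varepsilon$, and its constants do not depend on $q$. The output is a *correlated block randomization* experiment.

2. In Section 4.2, we analyze a *smooth rerandomization* experiment that needs no optimization. Its relative loss is $O(w_1^2/(qW))$, which for fixed $q$ is the square of the earlier rate (Theorem 4.7). In particular, its additive loss is bounded whenever the sizes are bounded. CCN obtain a bounded loss for finitely many sizes occurring in fixed proportions (their Theorem 4.9).

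3. In Section 4.2.1, we identify the second-order term. For $q=1/2$ and non-lattice sizes, the minimax variance is $\frac14\big(W+\sum_i w_i^4/W\big)+o(w_1^2)$ (Theorem 4.8).

4. In Section 4.3, we show that the rate in item 2 is optimal against the benchmark of CCN. We also show that no sharper analysis of IBR could yield item 1 or item 2 (Proposition 4.9).

### 1.2 Related Literature

**Robust Design** CCN is the closest work, and we know of no later paper that improves its guarantees. A small improvement can be read off from the Gram–Schmidt walk design of Harshaw et al. (2024). At $q=1/2$, with $w$ as the only covariate, their covariance bound gives worst-case variance at most $(\sqrt W+w_1)^2/4$. This yields the ratio $9/4$ and again the square-root rate. Kallus (2021) and Rao and Zhang (2025) study minimax designs with spectral objectives. The latter show that the general spectral problem is NP-hard to approximate.

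Aronow and Lopatto (2026), Hull (2026) and Sudijono et al. (2026) consider bounded outcomes and also optimize the estimator. Independent assignment is then minimax, because the estimator can be recentered at the midpoints of the outcome ranges. We keep the unadjusted estimator, as CCN do.

**Techniques** Our approximation scheme adapts linear grouping from bin packing (Fernandez de la Vega and Lueker 1981) and Maurey's sampling argument (Pisier 1981). It solves the adversary's problem by minimum cuts (Picard and Ratliff 1975), with an encoding of ordered labels as in Ishikawa (2003).

Our second design is a form of rerandomization (Morgan and Rubin 2012), and its kernel is due to Bohman (1960). Fourier analysis of conditioned Bernoulli designs goes back to Hájek (1964). Guo et al. (2026) use another reweighting of uniform signs, an Ising model, for vector balancing. To pass from $q=1/2$ to general $q$ we use bit-by-bit rounding (Beck and Spencer 1984, Doerr 2006), which Ercan (2026) also uses to obtain prescribed marginals.

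### 1.3 Notation and Terminology

Sizes are sorted as $w_1\ge\dots\ge w_n>0$. We write $W=\sum_i w_i^2$, $Q=\sum_i w_i^4$ and $v=q(1-q)$. Exchanging treatment and control if necessary, we assume $q\le 1/2$. The *mass* of a set of clusters is $v$ times the sum of their squared sizes. To *round $x\in[a,b]$ without bias* is to replace it by the random element of $\{a,b\}$ with mean $x$. In Section 4.1 and its proofs, all constants in $O(\cdot)$ are absolute.

## 2 The Robust Correlation Design Problem

An experiment is a law $P$ of $Z\in\{0,1\}^n$ with $\mathbb E Z_i=q$ for all $i$. Let $\Sigma(P)$ be its correlation matrix. By Lemma 2.1 of CCN, the worst-case variance of the Horvitz–Thompson estimator is

$$V(P)=\max_{y\in\prod_i[0,w_i]}y^{\mathrm T}\Sigma(P)y=\frac1v\max_{S\subseteq\{1,\dots,n\}}\operatorname{Var}\Big(\sum_{i\in S}w_iZ_i\Big).\tag{1}$$

The second equality holds by convexity. Let $V^{\rm OPT}=\min_PV(P)$, and let $V^{\rm LB}$ be the value obtained when $\Sigma(P)$ may be any correlation matrix. Lemma 4.2 of CCN states that

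$$\max\{w_1^2,\,W/4\}\le V^{\rm LB}\le V^{\rm OPT}\le W.\tag{2}$$

We use two elementary computations repeatedly. First, if $S$ contains each cluster $i$ independently with probability $p_i$, then

$$\mathbb E_S\operatorname{Var}\Big(\sum_{i\in S}w_iZ_i\Big)=\operatorname{Var}\Big(\sum_ip_iw_iZ_i\Big)+v\sum_ip_i(1-p_i)w_i^2.\tag{3}$$

Second, take $m\ge2$ clusters of common size $\omega$, of which $\theta m$ lie in $S$. Treat a uniformly random subset of $N$ of them, where $\mathbb EN=qm$, and put $u=\omega(N-qm)$. Given $N$, their contribution to $\sum_{i\in S}w_i(Z_i-q)$ has mean $\theta u$ and hypergeometric variance $\theta(1-\theta)\omega^2N(m-N)/(m-1)$. The expectation of this variance is

$$\theta(1-\theta)\,\frac{vm^2\omega^2-\mathbb Eu^2}{m-1}.\tag{4}$$

For $m=1$ the conditional variance is zero.

## 3 Two Families of Experiments

### 3.1 Correlated Block Randomization

Partition the clusters into blocks of two kinds. A *class* contains clusters of a single size, whereas a *group* may contain several sizes. Block $k$ has $n_k$ clusters, largest size $\omega_k$, sum of squared sizes $a_k$, and mass $t_k=va_k$. Its set of admissible imbalances is

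$$D_k=\begin{cases}\{\omega_k(N-qn_k):N=0,1,\dots,n_k\}&\text{for a class},\\ (a_k/\omega_k)\,[-q,\,1-q]&\text{for a group}.\end{cases}$$

A *plan* is a finitely supported law $\lambda$ on $\prod_kD_k$ with mean zero. The correlated block randomization (CBR) experiment $P_\lambda$ draws $u\sim\lambda$ and then makes the following choices independently.

- In a class, it treats a uniformly random subset of $N_k=qn_k+u_k/\omega_k$ clusters.
- It splits a group into *cells*, one for each size present. In a cell of $m$ clusters of size $\omega$, it rounds $m(q+\omega u_k/a_k)$ without bias to an adjacent integer and treats a uniformly random subset of that cardinality.

The number being rounded lies in $[0,m]$ because $\omega\le\omega_k$. Every marginal is exactly $q$ because $\mathbb Eu=0$.

### 3.2 Smooth Rerandomization

Define the acceptance function

$$f(x)=\Big(\int_{-\pi/4}^{\pi/4}\cos(2t)\cos(xt)\,dt\Big)^2=\Big(\frac{\cos(\pi x/4)}{1-x^2/4}\Big)^2\in[0,1].$$

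**The Case of $q=1/2$** Draw $\xi\in\{-1,1\}^n$ uniformly and accept it with probability $f(M\,w^{\mathrm T}\xi/w_1)$. Repeat until a draw is accepted, and set $Z_i=(1+\xi_i)/2$. The marginals equal $1/2$ because $f$ is even. The *sharpness* $M\ge1$ equals $1$ unless stated otherwise. We call this the *sign rule*.

**General $q$** Let $J\ge1$ be the least integer with $4^J\ge n$. For each $i$ independently, obtain $p_i$ by rounding $q$ without bias to an adjacent multiple of $2^{-J}$. Then, for $j=J,\dots,1$:

1. Let $B_j$ be the set of clusters for which $2^jp_i$ is odd.
2. Apply the sign rule to the clusters of $B_j$, and add $2^{-j}\xi_i$ to $p_i$ for each $i\in B_j$.

After round $j$, each $p_i$ is a multiple of $2^{-(j-1)}$ in $[0,1]$ with mean $q$. The final vector is the assignment. We denote the worst-case variance of this smooth rerandomization (SR) experiment by $V^{\rm SR}$.

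## 4 Performance Analysis

### 4.1 Approximation Ratio Analysis

Let $1/\varepsilon\ge10$ be an integer. It suffices to obtain the ratio $1+O(\varepsilon)$.

If $nq\le1$, we can treat at most one cluster, choosing each with probability $q$. This makes every $\mathbb E[Z_iZ_j]$ with $i\ne j$ zero, so it is optimal. From now on $nq>1$, and hence $n\geq 3$ and $1/v\le2n$.

#### 4.1.1 Preparation: Choosing the Blocks

Round every size up to an integer power of $1+\varepsilon$. Then rescale all sizes by a common power of two so that the total mass lies in $(1/4,1]$. Every size is now at most $v^{-1/2}\le n$. Call a cluster *small* if its size is at most $\varepsilon$, *large* if its size exceeds $1/\varepsilon$, and *medium* otherwise. Put

$$K=\lceil4\varepsilon^{-1}\ln(n/\varepsilon)\rceil,\qquad R=\lceil8\varepsilon^{-1}\ln K\rceil.$$

Form one class for each medium or large size. Scan the small clusters in decreasing order of size, and close a group as soon as its mass reaches $\varepsilon$. This gives groups $1,\dots,L$ with $L\le1/\varepsilon+1$. Each has mass at most $\varepsilon+\varepsilon^2$, and each but the last has mass at least $\varepsilon$. There are at most $K$ blocks. Only $O(\varepsilon^{-1}\log(1/\varepsilon))=O(R)$ of them are groups or medium classes.

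Finally, set aside every large class of mass less than $\varepsilon/K$. These clusters will be assigned independently, which adds at most $\varepsilon$ to $vV$. Let $U\le1$ be the value of $vV^{\rm OPT}$ for the remaining clusters.

Rounding enlarges the uncertainty set and multiplies $V^{\rm OPT}$ by at most $(1+\varepsilon)^2$. By (2), the rounded and rescaled instance has $vV^{\rm OPT}\ge\max\{U,1/16\}$. It therefore suffices to find an experiment on the remaining clusters with

$$vV\le U+O(\varepsilon).\tag{5}$$

#### 4.1.2 Analytical Tool: The Block-Level Game

We let the adversary choose only a fraction $\theta_k\in\Theta_k$ of each block. For a class, put

$$\Theta_k=\{0,1/n_k,\dots,1\},\qquad \rho_k=\frac{n_kt_k-\mathbb Eu_k^2}{n_k-1},$$

with $\rho_k=0$ if $n_k=1$. For a group, put $\Theta_k=[0,1]$ and $\rho_k=t_k$. By (4), $0\le\rho_k\le2t_k$ under every plan. Define

$$F_\lambda(\theta)=\mathbb E(\theta^{\mathrm T}u)^2+\sum_k\theta_k(1-\theta_k)\rho_k,\qquad\Phi(\lambda)=\max_{\theta\in\prod_k\Theta_k}F_\lambda(\theta).$$

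The first two lemmas show that this game has almost the same value as the original one.

**Lemma 4.1** (*From Plans to Experiments*). *Every plan satisfies $vV(P_\lambda)\le\Phi(\lambda)+O(\varepsilon)$.*

**Lemma 4.2** (*From Experiments to Plans*). *Some plan satisfies $\Phi(\lambda)\le U+3\varepsilon$.*

We prove them in Appendices A.1 and A.2. The idea of Lemma 4.2 is that each group can reproduce the imbalance of the preceding group, whose clusters are larger.

When $q$ is small, the number of large classes can grow with $n$. Two facts keep the game tractable. Large clusters are rarely treated, so the designer needs to treat only a few large classes at a time. For the same reason, two large classes can have almost no negative covariance, so the adversary's problem is nearly supermodular.

**Lemma 4.3** (*Few Imbalance Vectors Suffice*). *There is an explicit set $\mathcal U\subseteq\prod_kD_k$ of cardinality $K^{O(R)}$ with the following property. For every plan $\lambda$ with $\Phi(\lambda)\le2$, some plan $\lambda'$ supported on $\mathcal U$ satisfies $\Phi(\lambda')\le\Phi(\lambda)+O(\varepsilon)$.*

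**Lemma 4.4** (*Solving the Block-Level Game*). *A plan that minimizes $\Phi$ among plans supported on $\mathcal U$, up to an additive $5\varepsilon^2$, can be computed in time $K^{O(R)}$ times a polynomial in the input length.*

We prove these lemmas in Appendices A.3 and A.4. They lead to our main result.

**Theorem 4.5** (*Approximation Scheme for Every $q$*). *Given rational sizes, a rational $q\in(0,1)$ and $\varepsilon\in(0,1/2]$, a deterministic algorithm computes an experiment $P$ with marginals exactly $q$ and*

$$V(P)\le(1+\varepsilon)\,V^{\rm OPT}.$$

*Its running time is $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ times a polynomial in the input length. The polynomial and the implied constant are absolute.*

*Proof.* Lemmas 4.2–4.4 produce a plan with $\Phi\le U+O(\varepsilon)$, and Lemma 4.1 then gives (5). Replacing $\varepsilon$ by a constant fraction of itself gives the stated ratio.

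For the running time, note that $K^{O(R)}=\exp(O(\varepsilon^{-1}\log^2K))$. If $\ln n\le\varepsilon^{-2}$, then $\log K=O(\log(1/\varepsilon))$. Otherwise the exponent is $O(\sqrt{\log n}\,(\log\log n)^2)$, so that $K^{O(R)}=O(n)$. ∎

### 4.2 Asymptotic Optimality

We chose $f$ so that its Fourier transform is nonnegative and compactly supported. This gives the sign rule an explicit correlation structure. For $|t|\le\pi/2$, let

$$g(t)=\tfrac14\big[(\pi-2|t|)\cos2t+\sin2|t|\big].$$

**Lemma 4.6** (*Correlations of the Sign Rule*). *Scale the sizes so that $w_1=1$. Let $T$ have density proportional to $g(t)\prod_i\cos(w_it)$ on $(-\pi/2,\pi/2)$. Under the sign rule,*

$$\mathbb E[\xi_i\xi_j]=-\mathbb E[\tan(w_iT)\tan(w_jT)]\qquad(i\ne j).\tag{6}$$

*Moreover, $\operatorname{Var}(\sum_{i\in S}w_i\xi_i)\le W/4+3/2$ for every $S$, and the expected number of draws is at most $5\sqrt W\le5\sqrt n$.*

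We prove Lemma 4.6 in Appendix A.5. The key step bounds all $2^n$ variances by a quarter of the Fisher information of $T$.

**Theorem 4.7** (*Convergence Rate of the SR Experiment*). *For every instance and every $q$,*

$$V^{\rm SR}\le\frac W4+\frac{3w_1^2}{4q(1-q)},\qquad\text{and hence}\qquad\frac{V^{\rm SR}-V^{\rm LB}}{V^{\rm LB}}\le\frac{3}{q(1-q)}\cdot\frac{w_1^2}{\sum_iw_i^2}.$$

*For $q=1/2$, we have $V^{\rm SR}\le W/4+\frac32w_1^2$.*

*Proof.* The case $q=1/2$ is Lemma 4.6. In general, let $\delta\le4^{-J}/4\le1/(4n)$ be the variance of the initial rounding of $q$. The successive vectors $p$ form a martingale, so $v=\delta+\sum_j4^{-j}\,\mathbb P[i\in B_j]$ for each $i$. Apply Lemma 4.6 conditionally in each round. For every $S$,

$$\operatorname{Var}\Big(\sum_{i\in S}w_iZ_i\Big)\le\delta W+\sum_{j=1}^J4^{-j}\Big(\frac14\sum_iw_i^2\,\mathbb P[i\in B_j]+\frac32w_1^2\Big)\le\frac{vW}4+\frac{3\delta W}4+\frac{w_1^2}2.$$

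Since $\delta W\le w_1^2/4$, the first bound follows from (1). The second then follows from (2). ∎

#### 4.2.1 The Second-Order Term of the Minimax Variance

The adversary can use the sign rule as well. This sharpens the lower bound $W/4$ by a term that is exact for non-lattice sizes.

**Theorem 4.8** (*Second-Order Expansion*).

1. *There is an absolute constant $C$ such that every instance satisfies*
$$V^{\rm LB}\ge\frac14\Big(W+\frac{Q-Cw_1^4}{W}\Big).$$
2. *Let $q=1/2$, $w_1=1$ and $n\to\infty$. Suppose that the empirical distribution of the sizes converges weakly to a law that is not concentrated on $d\mathbb Z$ for any $d>0$. Then the SR experiment with fixed sharpness $M$ satisfies $\limsup\,(V^{\rm SR}-V^{\rm LB})\le1/M^2$, and*
$$V^{\rm OPT}=\frac14\Big(\sum_iw_i^2+\frac{\sum_iw_i^4}{\sum_iw_i^2}\Big)+o(1).$$

We prove Theorem 4.8 in Appendix A.6.

### 4.3 Tightness and the Price of Independent Blocks

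Let $V^{\rm DP}$ be the worst-case variance of the best IBR experiment.

**Proposition 4.9** (*Lower Bounds*). *Fix any $q\in(0,1/2]$.*

1. *Infinitely many instances with equal sizes satisfy $V^{\rm OPT}-V^{\rm LB}\ge w_1^2/(32q(1-q))$.*
2. *If $w_i^2=2-i/n$ for all $i$, then $V^{\rm DP}\ge W/4+\sqrt n/5$.*
3. *The supremum of $V^{\rm DP}/V^{\rm OPT}$ over all instances is at least $25/16$.*

We prove Proposition 4.9 in Appendix A.7. By part 1, no experiment improves the relative bound of Theorem 4.7 by more than an absolute constant factor on all instances. On the instances of part 2, IBR loses $\Omega(\sqrt n)$ against $V^{\rm OPT}$, whereas SR loses $O(1/q)$.

## 5 Conclusion and Further Directions

The minimax variance of a cluster-based experiment can be approached within any factor $1+\varepsilon$ in polynomial time, however small the treatment probability. When no cluster dominates, one explicit acceptance rule already attains the optimal rate against the semidefinite benchmark.

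The approximation scheme is a theoretical result, since its dependence on $\varepsilon$ is too large for direct use. We do not know whether a fully polynomial scheme exists, or whether computing $V^{\rm OPT}$ exactly is NP-hard. The second-order expansion is proved only for $q=1/2$, although its lower bound holds for all $q$.

## A Proofs

### A.1 Proof of Lemma 4.1

Fix $S$, and let $\theta_k\in\Theta_k$ be the fraction of the mass of block $k$ that lies in $S$. Given $u$, the sum $\sum_{i\in S}w_i(Z_i-q)$ has mean $\theta^{\mathrm T}u$, and the classes and cells contribute independently. By (4), class $k$ contributes $\theta_k(1-\theta_k)\rho_k$ to the expected conditional variance.

Now take a cell of $m$ clusters of size $\omega$, a fraction $\vartheta$ of which lies in $S$. Rounding its count contributes at most $\omega^2/4$. For $m\ge2$ we have $m^2/(m-1)\le m+2$. So by (4), choosing the subset contributes at most $\vartheta(1-\vartheta)vm\omega^2+\omega^2/8$. This bound is trivial for $m=1$.

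By concavity, the terms $\vartheta(1-\vartheta)vm\omega^2$ of group $k$ sum to at most $\theta_k(1-\theta_k)t_k$. It remains to sum $\omega^2$ over all cells. Each small size gives one cell, and each boundary between groups gives at most one more. The sum is therefore at most

$$\varepsilon^2\Big(L+\sum_{j\ge0}(1+\varepsilon)^{-2j}\Big)=O(\varepsilon).$$

Hence the variance for $S$ is at most $F_\lambda(\theta)+O(\varepsilon)$. ∎

### A.2 Proof of Lemma 4.2

Take an optimal experiment, and permute the clusters within each class uniformly and independently. The experiment remains optimal, because $V$ is convex in $P$. Let $Y_k$ be the sum of $w_i(Z_i-q)$ over block $k$.

For a class, put $u_k=Y_k$. For the groups, put $u_1=0$ and

$$u_{\ell+1}=\kappa_\ell Y_\ell,\qquad\kappa_\ell=\min\{1,\,a_{\ell+1}/a_\ell\}\qquad(1\le\ell<L).$$

Every size in group $\ell$ is at least $\omega_{\ell+1}$, so these sizes sum to at most $a_\ell/\omega_{\ell+1}$. Thus $u_{\ell+1}\in D_{\ell+1}$, and the law $\lambda$ of $u$ is a plan.

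Given $\theta$, form a random set $S$ as follows. It contains $\theta_kn_k$ fixed clusters of each class $k$. For $\ell<L$, it contains each cluster of group $\ell$ independently with probability $p_\ell=\kappa_\ell\theta_{\ell+1}$. It contains no cluster of group $L$. By (3) and (4),

$$U\ge\mathbb E(\theta^{\mathrm T}u)^2+\sum_{\text{classes }k}\theta_k(1-\theta_k)\rho_k+\sum_{\ell<L}p_\ell(1-p_\ell)t_\ell.$$

Moreover,

$$p_\ell(1-p_\ell)t_\ell\ge\theta_{\ell+1}(1-\theta_{\ell+1})\min\{t_\ell,t_{\ell+1}\}\ge\theta_{\ell+1}(1-\theta_{\ell+1})t_{\ell+1}-\varepsilon^2.$$

The first group contributes at most $\varepsilon$ to $F_\lambda(\theta)$. Hence $F_\lambda(\theta)\le U+\varepsilon+L\varepsilon^2\le U+3\varepsilon$. ∎

### A.3 Proof of Lemma 4.3

Averaging $F_\lambda$ over $\theta$ with independent uniform entries in $\{0,1\}$ shows that

$$\mathbb E\|u\|_2^2\le4\Phi(\lambda).\tag{7}$$

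Let $u\sim\lambda$ and $u'\sim\lambda'$ be coupled, where both laws are plans and $\Phi(\lambda)=O(1)$. We use two perturbation bounds.

**(a)** Suppose that $\mathbb E[u'\mid u]=u$ and $\mathbb E(\theta^{\mathrm T}(u'-u))^2\le\delta$ for all $\theta\in\prod_k\Theta_k$. Then $\Phi(\lambda')\le\Phi(\lambda)+\delta$. Indeed, the first term of $F$ grows by at most $\delta$, and no $\rho_k$ grows.

**(b)** Suppose that $\mathbb E\|u'-u\|_1^2=O(\varepsilon^2)$. Then $\Phi(\lambda')\le\Phi(\lambda)+O(\varepsilon)$. Indeed, $\mathbb E(\theta^{\mathrm T}u)^2\le\Phi(\lambda)$, so by Cauchy–Schwarz the first term of $F$ changes by $O(\varepsilon)$. Likewise, (7) gives $\sum_k|\mathbb E(u_k')^2-\mathbb Eu_k^2|=O(\varepsilon)$.

Let $\mathcal L$ be the set of large classes. For $k\in\mathcal L$, put $x_k=\omega_kN_k$ and $c_k=\omega_kn_k$, and let $X=\sum_{k\in\mathcal L}x_k$. Since $\omega_k>1/\varepsilon$,

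$$\mu_k:=\mathbb Ex_k=\frac{t_k}{(1-q)\omega_k}\le2\varepsilon t_k.$$

Consequently, every plan satisfies

$$\sum_{k\in\mathcal L}\mu_k\le2\varepsilon,\qquad\mathbb E\sum_{k\in\mathcal L}N_k\le2\varepsilon^2,\qquad\mathbb EX^2\le\Phi(\lambda)+4\varepsilon^2.\tag{8}$$

The last bound comes from taking $\theta$ to be the indicator of $\mathcal L$. We now modify the plan in three steps. In each step, the notation refers to the plan at the start of that step.

**Step 1: Emptying classes that are negligible relative to $X$.** For $k\in\mathcal L$, set $N_k$ to zero whenever $c_k\le\varepsilon X/K$. This decreases $X$ by an amount $\Delta\le\varepsilon X$.

Let $d_k$ be the resulting decrease of $\mathbb EN_k$. By (8), $\sum_kd_k\le2\varepsilon^2\le1-2\varepsilon^2\le\mathbb P[X=0]$. Using extra randomness, choose disjoint sub-events of $\{X=0\}$ with probabilities $d_k$, and set $N_k=1$ on the $k$th of them. This restores all means.

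The weight added has second moment $\sum_kd_k\omega_k^2$. This is at most $\mathbb E\Delta^2$, because $\omega_k^2N_k\le x_k^2$. Hence $\mathbb E\|u'-u\|_1^2\le2\varepsilon^2\,\mathbb EX^2$, and (b) applies.

The new plan, with its own value of $X$, satisfies

$$N_k=0\quad\text{whenever }k\in\mathcal L\text{ and }c_k\le\varepsilon X/K.\tag{9}$$

Indeed, $X$ has not increased, except on the added events. There the only nonzero count $N_k$ has $X=\omega_k\le c_k$.

**Step 2: Concentrating the counts.** Condition on $u$. If $X=0$, do nothing. Otherwise consider the classes $k\in\mathcal L$ with $0<x_k<\varepsilon X\le c_k$, and put

$$m_k=\lceil\varepsilon X/\omega_k\rceil\le n_k,\qquad p_k=N_k/m_k.$$

Since $\omega_k\le x_k<\varepsilon X$, we have $\varepsilon X\le\omega_km_k\le2\varepsilon X$. Thus $p_k<1$ and $\sum_kp_k\le1/\varepsilon$.

Pack the numbers $p_k$ greedily into at most $2/\varepsilon+1$ bins, each of total at most one. In each bin independently, select at most one class, selecting $k$ with probability $p_k$. Replace $N_k$ by $m_k$ if $k$ is selected, and by zero otherwise.

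These changes have conditional mean zero and nonpositive covariances. Since $0\le\theta_k\le1$, the conditional variance of $\theta^{\mathrm T}u'$ is at most

$$\sum_kp_k\omega_k^2m_k^2=\sum_kx_k\,\omega_km_k\le2\varepsilon X^2.$$

By (a) and (8), $\Phi$ grows by $O(\varepsilon)$.

By (9), a large class that now has a nonzero count is of one of three types.

- It had $x_k\ge\varepsilon X$. There are at most $1/\varepsilon$ such classes.
- It was selected. There are at most $2/\varepsilon+1$ such classes.
- It has $\varepsilon X/K<c_k<\varepsilon X$. Since $\varepsilon/K\le t_k\le1$, its size $\omega_k=t_k/(vc_k)$ lies between $1/(KvX)$ and $K/(\varepsilon vX)$. The ratio of these bounds is at most $K^3$, so there are at most $1+6\varepsilon^{-1}\ln K$ such classes.

In total, at most $R$ large classes have nonzero counts.

**Step 3: Rounding to a grid.** Cut the real line into closed intervals at the points $\pm K^{-1}(1+\varepsilon)^j$, $j\ge0$. Let $\hat D_k$ consist of the least and greatest elements of $D_k\cap I$, over all intervals $I$ that meet $D_k$. Since $D_k\subseteq[-n^2,n^2]$, we have $|\hat D_k|=O(K)$.

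Round each $u_k$, independently and without bias, to the two elements associated with an interval containing it. The conditional variance is at most $K^{-2}+\varepsilon^2u_k^2$. By (a) and (7), $\Phi$ grows by $O(\varepsilon)$. A zero count corresponds to the least element of $D_k$, so it stays zero.

Let $\mathcal U$ be the set of vectors in $\prod_k\hat D_k$ with at most $R$ nonzero counts among the large classes. The final plan is supported on $\mathcal U$. There are $O(R)$ other blocks, so $|\mathcal U|=K^{O(R)}$. ∎

### A.4 Proof of Lemma 4.4

We use two published facts.

- A rational linear program can be solved with a separation oracle in time polynomial in its dimension and in the encoding lengths of its objective and its longest constraint (Grötschel et al. 1988).
- A quadratic polynomial in binary variables whose quadratic coefficients are nonnegative can be maximized by one minimum-cut computation (Picard and Ratliff 1975).

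Let $\hat\Theta_k$ consist of the least and greatest elements of each nonempty set $\Theta_k\cap[j\varepsilon,(j+1)\varepsilon]$, $0\le j<1/\varepsilon$. Then $|\hat\Theta_k|\le2/\varepsilon$. Round the coordinates of any $\theta$ to these elements, independently and without bias. In expectation, the first term of $F_\lambda$ does not decrease, and the second decreases by at most $\frac{\varepsilon^2}4\sum_k\rho_k\le\varepsilon^2$.

Define

$$\tilde F_\lambda(\theta)=F_\lambda(\theta)+\Big(\sum_{k\in\mathcal L}\theta_k\mu_k\Big)^2.$$

By (8), the maximum of $\tilde F_\lambda$ over $\prod_k\hat\Theta_k$ lies between $\Phi(\lambda)-\varepsilon^2$ and $\Phi(\lambda)+4\varepsilon^2$. It therefore suffices to minimize $z$ over plans $\lambda$ on $\mathcal U$, subject to

$$\tilde F_\lambda(\theta)\le z\qquad\text{for all }\theta\in\textstyle\prod_k\hat\Theta_k.$$

The numbers $\mu_k=q\omega_kn_k$ are constants, so this is a linear program in $|\mathcal U|+1$ variables. Its coefficients are rationals whose length is polynomial in the input length and $1/\varepsilon$.

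To separate, first check that $\lambda$ is a plan. Then enumerate the $(2/\varepsilon)^{O(R)}$ values of the coordinates of $\theta$ outside $\mathcal L$. With these fixed, $\tilde F_\lambda$ is a sum of functions of one coordinate each, plus terms in $\theta_k\theta_l$ for $k<l$ in $\mathcal L$. The coefficient of such a term is

$$2(\mathbb E[u_ku_l]+\mu_k\mu_l)=2\,\mathbb E[x_kx_l]\ge0.$$

Write $\hat\Theta_k=\{0=\vartheta_0<\vartheta_1<\cdots\}$, and encode $\theta_k=\sum_j(\vartheta_j-\vartheta_{j-1})b_{kj}$ with binary variables $b_{k1}\ge b_{k2}\ge\cdots$. Any function of $\theta_k$ alone is affine in these variables. The products $\theta_k\theta_l$ expand with nonnegative coefficients.

Enforce the ordering by subtracting a sufficiently large multiple of each $b_{k,j+1}(1-b_{kj})$. This also contributes only nonnegative quadratic coefficients. One minimum cut therefore maximizes $\tilde F_\lambda$ over the remaining coordinates, which completes the separation oracle. ∎

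### A.5 Proof of Lemma 4.6

**Step 1: The correlation formula.** Direct integration shows that $g$ is the convolution of $\cos(2t)\mathbb 1[|t|\le\pi/4]$ with itself. Hence $f(x)=\int g(t)e^{\mathrm itx}dt$.

Let $\phi(t)=\prod_i\cos(w_it)$, which is positive on $(-\pi/2,\pi/2)$. For uniform signs and $i\ne j$,

$$\mathbb Ef(w^{\mathrm T}\xi)=\int g\phi,\qquad\mathbb E[\xi_i\xi_jf(w^{\mathrm T}\xi)]=-\int g(t)\phi(t)\tan(w_it)\tan(w_jt)\,dt.$$

Dividing gives (6). For $|t|\le1/(2\sqrt W)$, we have $g(t)\ge g(\pi/4)=1/4$ and $\phi(t)\ge1-Wt^2/2\ge7/8$. So the acceptance probability satisfies

$$\int g\phi\ge\frac1{5\sqrt W}.\tag{10}$$

**Step 2: Properties of the kernel.** Since $g'(t)=-\frac12(\pi-2|t|)\sin2t$, the function $G=-g'/g$ is odd and continuously differentiable on $(-\pi/2,\pi/2)$. For $0<t<\pi/2$, put

$$r=\pi-2t,\qquad\gamma=\sin r-r\cos r=4g(t)>0,\qquad H=\frac{r\sin r}{\gamma}.$$

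Differentiation gives $G=2H$ and $G'=4(1+H^2-2H/r)$. We claim that $\tan t\le H\le3/r$. The first inequality follows from

$$H-\tan t=\frac{(1+\cos r)(r-\sin r)}{\gamma\sin r}\ge0.$$

For the second, $3\gamma-r^2\sin r$ vanishes at $r=0$ and has derivative $r\gamma\ge0$ with respect to $r$. By symmetry and continuity, the following bounds hold on all of $(-\pi/2,\pi/2)$:

$$|\tan t|\le\tfrac12|G|,\qquad G'-G^2\le4,\qquad\tfrac32G'-\tfrac12G^2\le6.\tag{11}$$

Here we used $G'-G^2=4-8H/r$ and $\frac32G'-\frac12G^2=6+4H(H-3/r)$.

**Step 3: The Fisher information bound.** Put $A_S(t)=\sum_{i\in S}w_i\tan(w_it)$, and write $A$ for the sum over all clusters. The density of $T$ has logarithmic derivative $-\Psi$, where $\Psi=A+G$. Integration by parts gives

$$\mathbb E\,h'(T)=\mathbb E[h(T)\Psi(T)]\qquad\text{for }h=A_S,\ G,\ \Psi.\tag{12}$$

The integrals converge and the boundary terms vanish. Indeed, at distance $x$ from an endpoint the density is $O(x^3)$, while $h=O(1/x)$ and $h'=O(1/x^2)$.

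From now on, all functions inside expectations are evaluated at $T$. By (6) and (12),

$$\operatorname{Var}\Big(\sum_{i\in S}w_i\xi_i\Big)=\mathbb E[A_S'-A_S^2]=\mathbb E[A_S(\Psi-A_S)]\le\tfrac14\mathbb E\Psi^2=\tfrac14\mathbb E\Psi'.\tag{13}$$

The functions $G(t)$ and $\tan(w_it)$ all have the sign of $t$, and $w_i|\tan(w_it)|\le|\tan t|$. So (11) gives

$$W\le A'=W+\sum_iw_i^2\tan^2(w_it)\le W+\tfrac12AG.\tag{14}$$

Taking $h=G$ in (12) gives $\mathbb E[AG]=\mathbb E[G'-G^2]$. Therefore

$$\mathbb E\Psi'\le W+\mathbb E\big[\tfrac32G'-\tfrac12G^2\big]\le W+6.$$

Together with (13), this proves the lemma. ∎

### A.6 Proof of Theorem 4.8

**Part 1.** Scale so that $w_1=1$. Apply the sign rule to the sizes $b_i=w_i^2$, whose squares sum to $Q\le W$. Let $\xi$, $T$ and $A$ refer to this application. Put

$$\alpha_i=\tan(b_iT),\qquad\bar\alpha=\frac{\sum_ib_i\alpha_i}W=\frac{A(T)}W,\qquad\zeta=\alpha-\bar\alpha\mathbf 1.$$

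Then $\sum_ib_i\zeta_i=0$. Also $\|\zeta\|_\infty\le|\tan T|$, because $\bar\alpha$ and all $\alpha_i$ lie between $0$ and $\tan T$.

We first estimate $m=\mathbb E\bar\alpha^2$ and $\eta=\mathbb E\tan^2T$. By (12), $\mathbb EA^2=\mathbb EA'-\mathbb E[AG]$. By (11) and (12), $0\le\mathbb E[AG]\le4$. Hence (14), with $Q$ in place of $W$, gives $Q-4\le\mathbb EA^2\le Q$. It follows that

$$Wm\ge(Q-4)/W,\qquad m\le1/Q.$$

On $(-\pi/2,\pi/2)$ we have $g(t)\tan^2t=O(t^2)$ and $\prod_i\cos(b_it)\le e^{-Qt^2/2}$. With (10), this gives $\eta=O(1/Q)$, with an absolute constant.

Let $\Sigma$ attain $V^{\rm LB}$, and define a seminorm by $\|x\|^2=\sum_{i,j}x_ix_jw_iw_j\Sigma_{ij}$. The function $\Gamma(x)=\|x\|^2-\sum_ib_ix_i^2$ is multilinear. Its maximum $\Lambda\ge0$ over $[-1,1]^n$ is therefore attained at a sign vector $\sigma$. Averaging over the two outcome vectors $y_i=w_i(1\pm\sigma_i)/2$ gives

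$$4V^{\rm LB}\ge\|\mathbf 1\|^2+\|\sigma\|^2=W+\|\mathbf 1\|^2+\Lambda.\tag{15}$$

Put $s=\mathbb E\sum_ib_i\zeta_i^2\le\eta W$. By (6),

$$\Lambda\ge\mathbb E\,\Gamma(\xi)=-\mathbb E\,\Gamma(\alpha)=Wm+s-\mathbb E\|\alpha\|^2.$$

By homogeneity of $\Gamma$, we have $\mathbb E\|\zeta\|^2\le s+\eta\Lambda$. The triangle and Cauchy–Schwarz inequalities then give

$$\mathbb E\|\alpha\|^2\le\Big(\sqrt m\,\|\mathbf 1\|+\sqrt{\mathbb E\|\zeta\|^2}\Big)^2\le(1+m)\big(\|\mathbf 1\|^2+s+\eta\Lambda\big).$$

Combining the last two displays, we obtain

$$(1+m)(1+\eta)\big(\|\mathbf 1\|^2+\Lambda\big)\ge Wm-ms\ge(1-\eta)Wm.$$

Since $m$ and $\eta$ are $O(1/Q)$, this yields $\|\mathbf 1\|^2+\Lambda\ge(Q-C)/W$ whenever $Q\ge C$, for a suitable absolute constant $C$. For $Q<C$ the same inequality is trivial. Now apply (15).

**Part 2.** Fix $M$. We have $f(Mx)=\int g_M(t)e^{\mathrm itx}dt$, where $g_M(t)=g(t/M)/M$ is supported on $|t|\le M\pi/2$.

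The functions $n^{-1}\sum_i\sin^2(w_it)$ are uniformly Lipschitz. By hypothesis, they converge to a limit that is positive for $t\ne0$. So there is $c>0$ such that, for large $n$,

$$\sum_i\sin^2(w_it)\ge cn\qquad\text{whenever }1\le|t|\le M\pi/2.$$

In particular, $W\ge cn$. Since $|\cos x|\le e^{-\sin^2(x)/2}$, any product of at least $n-2$ of the factors $\cos(w_it)$ is exponentially small in this range. On the other hand, $\int_{-1}^1g_M\phi\ge1/(5M\sqrt W)$, as in (10).

Now let $T$ have density proportional to $g_M\phi$ on $[-1,1]$, and put $\Psi(t)=A(t)+G(t/M)/M$. By the preceding paragraph, (6) holds up to an exponentially small error. The density at $\pm1$ is also exponentially small. Hence (12) holds up to such an error for every continuously differentiable $h$ bounded by a fixed polynomial in $n$. Repeating (13), uniformly in $S$, gives

$$4V^{\rm SR}\le W+\mathbb E\sum_iw_i^2\tan^2(w_iT)+M^{-2}\,\mathbb E\,G'(T/M)+o(1).$$

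Since $t\Psi(t)\ge Wt^2$, the choices $h(t)=t$ and $h(t)=t^3$ give $\mathbb ET^2\le(1+o(1))/W$ and $\mathbb ET^4=O(W^{-2})$. On $[-1,1]$ we have $\tan^2x=x^2+O(x^4)$, so the second term is at most $Q/W+o(1)$. The third term tends to $G'(0)/M^2=4/M^2$. Combining this with part 1,

$$\tfrac14(W+Q/W)-o(1)\le V^{\rm LB}\le V^{\rm OPT}\le V^{\rm SR}\le\tfrac14(W+Q/W)+M^{-2}+o(1).$$

Both claims follow, since $M$ is arbitrary. ∎

### A.7 Proof of Proposition 4.9

We use only two properties of IBR. The blocks are independent, and a block of $k\ge2$ clusters has a common correlation of at least $-1/(k-1)$.

**Part 1.** Let all sizes equal one. Choose $n\ge3$ such that the fractional part of $nq$ lies in $[1/4,3/4]$. There are infinitely many such $n$, because $q\le1/2$. The number $N$ of treated clusters then has variance at least $3/16$.

By symmetrization, some optimal experiment has a common correlation, which equals

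$$\sigma=-\frac1{n-1}+\frac{\operatorname{Var}N}{vn(n-1)}.$$

Let $h=\lceil n/2\rceil$. The correlation matrix with off-diagonal entries $-1/(n-1)$ shows that $V^{\rm LB}\le h-h(h-1)/(n-1)$. Also $V^{\rm OPT}\ge h+h(h-1)\sigma$. Therefore

$$V^{\rm OPT}-V^{\rm LB}\ge\frac{h(h-1)}{n(n-1)}\cdot\frac{\operatorname{Var}N}v\ge\frac16\cdot\frac3{16v}=\frac1{32v}.$$

**Part 2.** Take a block of $k\ge2$ clusters with mean squared size $\bar a\ge1$. Let $\bar a_+$ be the mean squared size of its $h=\lceil k/2\rceil$ largest clusters. The squared sizes are distinct multiples of $1/n$, so

$$\bar a_+-\bar a\ge\frac{k-h}{2n}\ge\frac{k-1}{4n}.$$

Let the adversary select these $h$ clusters. Using $2w_iw_j\le w_i^2+w_j^2$, the variance of the block is at least

$$\frac{h(k-h)}{k-1}\,\bar a_+\ge\frac{k+1}4\Big(\bar a+\frac{k-1}{4n}\Big)\ge\frac{k\bar a}4+\frac3{16}+\frac{k^2}{16n}\ge\frac{k\bar a}4+\frac k{5\sqrt n}.$$

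The final bound also holds for $k=1$. Summing over the blocks proves the claim.

**Part 3.** Take one cluster of size $1$ and $m$ clusters of size $\delta$, where $m\delta^2=8/3$. In an IBR experiment, the correlations of the first cluster with all others sum to at least $-1$. Applying (3) with $p_1=1$ and all other $p_i=1/2$ gives $V^{\rm DP}\ge5/3-\delta$.

For comparison, use the CBR experiment in which the first cluster is a class and the others form one group with imbalance $-(Z_1-q)$. This imbalance is admissible for large $m$. Suppose that $S$ contains a fraction $\vartheta$ of the group, and let $s\in\{0,1\}$ indicate whether it contains the first cluster. By the cell estimate in Appendix A.1, the variance divided by $v$ is at most

$$(s-\vartheta)^2+\frac83\vartheta(1-\vartheta)+\frac{\delta^2}v\le\frac{16}{15}+\frac{\delta^2}v.$$

Letting $m\to\infty$ gives $\liminf V^{\rm DP}/V^{\rm OPT}\ge\frac53\cdot\frac{15}{16}=\frac{25}{16}$. ∎
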